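# Adversarially Robust Decision Tree Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost complexity pruning makes a decision tree small, and robust relabeling makes it resist adversarial examples. We ask whether size and robustness can be optimized together. Without an adversary, dynamic programming finds the best pruning both when leaves are penalized and when their number is limited. We show that an adversary separates these two problems. With a penalty per leaf, one minimum cut gives the optimal robust pruning, because cost complexity pruning is a special case of robust relabeling. With a limit of $k$ leaves, the adversarial error can be minimized exactly for one feature and within a constant factor for two. For three features, the Exponential Time Hypothesis rules out even an almost polynomial factor. For any number of features, we obtain $ak$ leaves and $b$ times the optimal error whenever $1/a+1/b\le 1$. Under the Small Set Expansion Hypothesis, no other constants are achievable.

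**Keywords:** Decision trees · Pruning · Adversarial examples · Approximation algorithms

## 1 Introduction

Decision trees are often chosen because people can inspect them, and this requires them to be small. The usual way to obtain a small tree is to grow a large one and prune it [4]. When an attacker can perturb the inputs, the pruned tree must also predict correctly in a region around each sample. We would therefore like to prune with respect to adversarial error.

Vos and Verwer [27] showed that the leaf labels minimizing adversarial error can be computed in polynomial time. They observed that this robust relabeling shrinks trees, and compared it experimentally with cost complexity pruning. Each method optimizes half of what we want: relabeling has no control over size, and pruning ignores the attacker. Greedy robust learners [25] can be limited in size but give no guarantee, and optimal ones [26] rely on exponential-time solvers.

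In this work we ask for the best trade-off between size and adversarial error among all ways to prune and relabel a given tree. The classical algorithms do not apply, since one perturbed sample can reach many distant subtrees. Our first result is that the two methods compared in [27] are instances of one method. If we add two virtual samples for every decision node, robust relabeling performs optimal robust cost complexity pruning.

We then turn to a hard limit on the number of leaves. This is easy without an adversary, but it becomes intractable with one. We give approximation algorithms and lower bounds that match them in several senses (Table 1). To our knowledge, these are the first guarantees for pruning under adversarial error. All results are theoretical, and all lower bounds hold for ordinary $l_\infty$ attacks with a single radius.

**Table 1.** Results for a tree with $L$ leaves. ETH is the Exponential Time Hypothesis and SSEH the Small Set Expansion Hypothesis.

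| Problem | Polynomial-time result | Lower bound |
|---|---|---|
| Penalty $\alpha\cdot\text{size}$ | Exact, by one minimum cut | |
| Penalty $\alpha\cdot\text{size}^p$ | Exact for $0<p\le1$ | NP-hard for $p>1$ |
| $ak$ leaves, $b$ times the error | If $1/a+1/b\le1$ | Hard otherwise (SSEH) |
| $k$ leaves | Ratio $O(L^{1/4+\gamma})$ for any $\gamma>0$ | As hard as Minimum Union |
| $k$ leaves, one feature | Exact | |
| $k$ leaves, two features | Ratio $O(1)$, randomized | |
| $k$ leaves, three features | | NP-hard; no ratio $L^{1/(\log\log L)^c}$ (ETH) |

## 2 Background Information

### 2.1 Decision Tree Pruning

We are given $n$ samples $(x_i,y_i)\in\mathbb R^m\times\{0,1\}$ and a tree $\mathcal T$ with $L$ leaves. Each of its $L-1$ decision nodes tests whether one feature is at most a threshold. The *cell* of a node is the set of points routed through it, and we assume that cells are nonempty. A *pruning* $P$ replaces some subtrees of $\mathcal T$ by leaves and gives every leaf an arbitrary label. Its number of leaves is $\mathrm{size}(P)$.

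For ordinary error, pruning is well understood. Breiman et al. [4] minimize the error plus $\alpha\cdot\mathrm{size}(P)$ and show that the solutions are nested as $\alpha$ grows. Scott [23] treats concave and other subadditive penalties. The best pruning of each size can be found by dynamic programming [1,3], and Harviainen et al. [12] analyze more general operations.

### 2.2 Robust Relabeling

Each sample has a perturbation set $S(i)\ni x_i$, typically the closed $l_\infty$ ball of radius $\epsilon$. A sample *reaches* a node if $S(i)$ meets its cell. It is an *error* if it reaches a leaf with the wrong label. We write $\mathrm{err}(P)$ for the number of errors and define
$$\mathrm{OPT}_k=\min\{\mathrm{err}(P):\mathrm{size}(P)\le k\}.$$
Unless stated otherwise, our algorithms allow arbitrary perturbation sets, provided we know which leaves each sample reaches.

Two samples *conflict* if they have different labels and reach a common leaf of $\mathcal T$. The errors of any labeling form a vertex cover of this bipartite conflict graph. Conversely, once a vertex cover is removed, every leaf is reached by at most one class and can be labeled accordingly. A minimum vertex cover therefore gives an optimal labeling [27, Theorem 1]. The same argument applies to weighted samples.

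### 2.3 Minimum Unions and Separators

In the *Minimum Union* problem we are given $h$ sets, possibly with repetitions, and must choose $q$ of them with the smallest union. Chlamtáč, Dinitz and Makarychev [7] give a polynomial-time $O(h^{1/4+\gamma})$-approximation for every $\gamma>0$. They also give conditional evidence that the exponent $1/4$ is optimal.

A *string graph* is an intersection graph of path-connected sets in the plane. The vertices of a string graph with $e$ edges can be partitioned into $Y_1,Z,Y_2$ such that $|Z|=O(\sqrt e)$, no edge joins $Y_1$ to $Y_2$, and each $Y_j$ has at most two thirds of the vertices [18]. Such a separator can be found in randomized polynomial time. Korhonen and Lokshtanov [16] prove this for all graphs that exclude a fixed induced minor, a class that includes string graphs.

## 3 Robust Cost Complexity Pruning

A decision node can be pruned for free exactly when all leaves below it have the same label. A sample that can be perturbed throughout the node's cell is robustly classified only in that same situation. Algorithm 1 uses such samples to make relabeling pay for size. Similar rewards for uniformly labeled regions are used with graph cuts in image segmentation [15,19].

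**Algorithm 1.** Robust cost complexity pruning

*Input:* samples, tree $\mathcal T$, penalty $\alpha>0$

1. Give every sample weight 1.
2. For each decision node $v$ and each $y\in\{0,1\}$, add a virtual sample $(v,y)$ with label $y$, weight $\alpha$, and the cell of $v$ as its perturbation set.
3. Compute a minimum-weight vertex cover $C$ of the conflict graph.
4. Label a leaf 0 if a class-0 sample outside $C$ reaches it, and 1 otherwise.
5. Merge sibling leaves with equal labels until none remain.

**Theorem 1.** *Algorithm 1 returns a pruning that minimizes $\mathrm{err}(P)+\alpha\cdot\mathrm{size}(P)$.*

*Proof.* Let $c$ be a labeling of the leaves of $\mathcal T$. Call a decision node *mixed* if both labels occur below it, and let $s(c)$ count the mixed nodes. Step 5 keeps exactly these nodes. It therefore gives a pruning $P_c$ with $s(c)+1$ leaves and the same predictions as $c$.

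Every pruning $P$ induces such a labeling $c$ and must keep all its mixed nodes. Hence $P_c$ has the same errors as $P$ and is no larger, so it suffices to minimize over labelings.

If $v$ is mixed, both of its virtual samples are errors. Otherwise exactly one is. The weighted error of $c$ on the enlarged dataset is thus
$$\mathrm{err}(P_c)+\alpha\,(L-1+s(c))=\mathrm{err}(P_c)+\alpha\cdot\mathrm{size}(P_c)+\alpha(L-2).$$
The last term is constant, and Steps 3 and 4 minimize the weighted error by Sect. 2.2. □

### 3.1 Runtime

We need not build the conflict graph. Connect a source to every class-0 sample and every class-1 sample to a sink, using the weights as capacities. Then add arcs of infinite capacity:

- from each real class-0 sample to the leaves it reaches;
- from $(v,0)$ to $(w,0)$ for each child $w$ of $v$, or to $w$ itself if it is a leaf;
- the corresponding arcs for class 1, in the opposite direction.

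A class-0 sample has a path to a class-1 sample exactly when they conflict. A minimum cut is therefore a minimum-weight vertex cover.

The network has $O(nL)$ arcs. When $\alpha$ is a ratio of polynomially bounded integers, the randomized algorithm of [6] finds the cut in time $(nL)^{1+o(1)}$. For $l_\infty$ attacks, finding the reachable leaves takes another $O(nmL)$ time. In comparison, the bound in [27] for relabeling alone is $O(nmL+n^2L+n^{2.5})$.

For $l_\infty$ attacks and fixed $m$, the total time drops to $(n+L)^{1+o(1)}$. A ball meets a leaf when $2m$ coordinate inequalities hold. A range tree [2] therefore expresses the leaves reached by each sample as a union of $O(\log^{2m}L)$ canonical sets, from a family of total size $O(L\log^{2m}L)$. We route the arcs through one extra vertex per canonical set and class.

### 3.2 The Pruning Path

Plot all prunings at the points $(\mathrm{size}(P),\mathrm{err}(P))$. The *pruning path* consists of one pruning for each vertex on the decreasing part of the lower convex hull.

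We compute it by the method of Eisner and Severance [9]. The penalties $\alpha=n+1$ and $\alpha=1/L$ give its two ends. For two known points, we set $\alpha$ to the absolute slope of the segment between them. Algorithm 1 then either finds a point below the segment or certifies that there is none. There are only $L$ possible sizes, so $O(L)$ cuts suffice.

Unlike the classical path, the robust path need not be nested, even with one feature. Let the root split at $.48$ and its children at $.45$ and $.52$, and let the right child of the last node split at $.55$. Take $\epsilon=.1$ and the following data.

| Position | .1 | .44 | .56 | .9 |
|---|---|---|---|---|
| Label | 0 | 0 | 1 | 1 |
| Copies | 6 | 3 | 2 | 6 |

The two middle groups conflict. Classifying either of them together with both outer groups determines all five leaf labels. The path is $(1,8),(2,5),(3,3),(4,2)$. Its four-leaf tree predicts 1 for $x>.55$ and has lost the split at $.45$. Its three-leaf tree predicts 1 for $x>.45$ and needs that split again. Thus no procedure that only removes nodes can follow the path.

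### 3.3 Other Penalties

As in the classical setting [23], the path also solves the problem for concave penalties.

**Corollary 1.** *If $\varphi$ is nondecreasing and concave, some pruning on the path minimizes $\mathrm{err}(P)+\varphi(\mathrm{size}(P))$.*

*Proof.* The point of every pruning is coordinatewise at least a convex combination of two path points. The objective is nondecreasing and concave, so one of these two is at least as good. □

This has a statistical consequence. Suppose that the samples are i.i.d. and independent of $\mathcal T$, and let $R(P)$ be the probability that a fresh sample is an error. Put
$$\pi(k)=\sqrt{\frac{k\ln16+\ln(2/\delta)}{2n}}.$$
There are at most $8^k$ prunings of size $k$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every pruning satisfies $|R(P)-\mathrm{err}(P)/n|\le\pi(\mathrm{size}(P))$. On this event, Corollary 1 with $\varphi=n\pi$ gives in polynomial time a pruning $\hat P$ with
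$$R(\hat P)\le\min_P\{R(P)+2\pi(\mathrm{size}(P))\}.$$

## 4 Pruning to a Fixed Size

A user who needs an interpretable model may allow at most $k$ leaves, and the pruning path may skip that size. It helps to describe a pruning by the samples it gives up. Given a set $X$ of *discarded* samples, call a node *contested* if samples of both classes outside $X$ reach it.

**Lemma 1.** *A pruning whose errors all lie in $X$ exists if and only if no leaf of $\mathcal T$ is contested. The decision nodes of the smallest such pruning are exactly the contested nodes.*

*Proof.* Such a pruning must predict both labels inside every contested cell. Each contested node must therefore be one of its decision nodes.

Conversely, suppose that no leaf is contested. Every ancestor of a contested node is contested, so keeping exactly these nodes gives a pruned tree. Each of its leaves is reached by at most one class outside $X$, and we label it with that class. □

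### 4.1 Size Robustness Trade-Off

We first allow both the size and the error to exceed their targets. The rounding argument below is known from budgeted cut problems [5,13]. Theorem 7 will show that it is optimal for pruning.

**Theorem 2.** *Let $a,b>1$ satisfy $1/a+1/b\le1$. For every $k$, the pruning path contains a pruning with at most $ak$ leaves and at most $b\cdot\mathrm{OPT}_k$ errors.*

*Proof.* If the largest pruning on the path has at most $k$ leaves, it is optimal. Otherwise there are consecutive points $(k_1,e_1)$ and $(k_2,e_2)$ with $k_1\le k<k_2$. Write $k=\lambda k_1+(1-\lambda)k_2$. The hull is decreasing and lies below all prunings, so
$$e_2\le\lambda e_1+(1-\lambda)e_2\le\mathrm{OPT}_k.\tag{1}$$
If $\lambda\ge1/b$, then $e_1\le b\cdot\mathrm{OPT}_k$ and we take the first pruning. Otherwise $1-\lambda>1/a$, so $k_2\le ak$ and we take the second. □

### 4.2 Respecting the Size Limit

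If the limit is strict, we start from an optimal relabeling and discard further samples until few nodes are contested.

**Theorem 3.** *Suppose that Minimum Union with at most $L$ sets can be approximated within a factor $\rho\geq 1$ in polynomial time. Then we can find in polynomial time a pruning with at most $k$ leaves and $O(\rho\log L)\cdot\mathrm{OPT}_k$ errors. In particular, the ratio $O(L^{1/4+\gamma})$ is achievable for every $\gamma>0$.*

*Proof.* Let $X^*$ be the error set of an optimal pruning. Start with a minimum vertex cover $X$ of the conflict graph. Then $|X|\le\mathrm{OPT}_k$ and no leaf is contested.

Let $U$ be the set of contested nodes and put $q=|U|-(k-1)$. If $q\le0$, Lemma 1 gives the pruning. Otherwise, for $v\in U$, let $A_v^y$ be the set of class-$y$ samples that reach $v$.

Discarding $X^*$ leaves at most $k-1$ nodes contested. So $X^*$ contains $A_v^0$ or $A_v^1$ for at least $q$ nodes of $U$. For one class $y$, it contains at least $\lceil q/2\rceil$ of the sets $A_v^y$.

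Run the Minimum Union algorithm with target $\lceil q/2\rceil$ for each class, and add the smaller union to $X$. This discards at most $\rho\cdot\mathrm{OPT}_k$ samples and at least halves $q$. We finish after at most $1+\log_2L$ rounds. □

### 4.3 One and Two Features

With few features, geometry restricts which samples can reach the same nodes. In this section, all perturbation sets are balls of radius $\epsilon$ in a common norm.

**Theorem 4.** *With one feature, an optimal pruning with at most $k$ leaves can be found in polynomial time. With two features, a pruning with at most $k$ leaves and $O(\mathrm{OPT}_k)$ errors can be found in randomized polynomial time.*

In Theorem 2, the smaller tree may save far more leaves than we need, at the price of far too many errors. In the plane we can break its errors into small groups and discard only some of them. The next lemma provides the groups. It combines a planarity argument of the kind used for pseudo-disks [14] with random sampling [8] and recursive separators [10].

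**Lemma 2.** *There is an absolute constant $K$ with the following property. Let $Y$ be a set of samples in the plane, and let $V$ be a set of nodes that are each reached by at most $B\ge1$ samples of $Y$. In randomized polynomial time we can find subsets of $Y$, called groups, such that:*

1. *each group has at most $KB$ samples;*
2. *the group sizes sum to at most $2|Y|$;*
3. *for each $v\in V$, some group contains all samples of $Y$ that reach $v$.*

*Proof.* A sample that reaches a node also reaches its ancestors, so we may keep only the topmost nodes of $V$. Their cells are convex and pairwise disjoint. Let $H$ be the graph on $Y$ in which two samples are adjacent if they reach a common one of these cells.

Whenever sample $i$ reaches cell $C$, fix a point $p_{iC}\in C\cap S(i)$. Call the segment from $x_i$ to $p_{iC}$ a *spoke*. Spokes have two properties.

(a) If a spoke of $i$ meets a cell $D$, then $i$ reaches $D$. This holds because the spoke lies in $S(i)$.

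(b) If the spokes to $p_{iC}$ and $p_{jD}$ meet, then $i$ reaches $D$ or $j$ reaches $C$. Indeed, the triangle inequality through their common point gives
$$\|x_i-p_{jD}\|+\|x_j-p_{iC}\|\le\|x_i-p_{iC}\|+\|x_j-p_{jD}\|\le2\epsilon.$$

Represent each sample by the union of its spokes and the cells it reaches. These sets are path-connected, and by (a) and (b) two of them meet exactly when the samples are adjacent. Samples that reach no cell are isolated vertices. Hence $H$ and its induced subgraphs are string graphs.

We next count edges. For $Q\subseteq Y$, call a pair $\{i,j\}\subseteq Q$ *exact* if some cell $C$ is reached by $i$, $j$ and no other sample of $Q$. Draw this pair as the polygonal path $x_i,p_{iC},p_{jC},x_j$. Disjoint exact pairs use different cells, so by (a) and (b) their paths are disjoint. They remain disjoint after a small perturbation to general position. By the Hanani–Tutte theorem [24], the exact pairs form a planar graph. There are thus at most $3|Q|$ of them.

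Now let $Y'\subseteq Y$ span $M$ edges of $H$. If $B=1$, then $M=0$. Otherwise, put each sample of $Y'$ in $Q$ independently with probability $1/B$. Each edge becomes exact with probability at least $B^{-2}(1-1/B)^{B-2}\ge1/(3B^2)$. Taking expectations gives $M\le9B|Y'|$.

By Sect. 2.3, we can therefore split every $Y'$ with a separator $Z$ of size at most $\beta\sqrt{|Y'|}$, where $\beta=O(\sqrt B)$ and $\beta\ge1$. Starting from $Y$, replace every set $Y'$ larger than $(20\beta)^2$ by the two sets $Y_1\cup Z$ and $Y_2\cup Z$. The final sets are the groups, which gives property 1. A clique in $Y'$ lies entirely in one of its two replacements, which gives property 3.

Each replacement has size at most $(\frac23+\frac1{20})|Y'|<\frac34|Y'|$. Their sizes sum to at most $|Y'|(1+\beta/\sqrt{|Y'|})$. By induction, the total size of the groups is at most $|Y|$ times the largest product of these factors along a branch of the recursion. This product is at most
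$$\exp\Big(\frac1{20}\sum_{j\ge0}(3/4)^{j/2}\Big)<2,$$
which gives property 2. The recursion has logarithmic depth and thus polynomial size. □

*Proof of Theorem 4.* With one feature, a labeling divides the ordered leaves into runs of equal labels. The number of samples classified correctly by a run depends only on its endpoints and label. A node is mixed exactly when a label change occurs between two of its leaves. Those leaves are consecutive, so the number of mixed nodes added by a change depends only on that change and the previous one. Dynamic programming over the last change, the current label and the number of mixed nodes finds the optimum.

With two features, the case $\mathrm{OPT}_k=0$ is solved by Lemma 1 with $X=\emptyset$. Otherwise we try every $B\in\{1,\dots,n\}$ and keep the best feasible result. We analyze the run with $B=\mathrm{OPT}_k$.

Call $(v,y)$ *cheap* if at most $B$ samples of class $1-y$ reach the decision node $v$. Say that a labeling $c$ *saves* $v$ if all leaves below $v$ have a label $y$ for which $(v,y)$ is cheap. Let $s'(c)$ count the decision nodes that $c$ does not save. Then $s'(c)\ge s(c)$, with equality for the labeling of an optimal pruning, since that labeling has only $B$ errors.

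If we add only the cheap virtual samples, Steps 3 and 4 of Algorithm 1 minimize the error plus $\alpha s'(c)$. We can therefore compute the lower hull for $s'$ as in Sect. 3.2. If its minimum-error end has $s'\le k-1$, that labeling is optimal. Otherwise we obtain consecutive labelings $c_1,c_2$ on the hull, with error sets $X_1,X_2$ and values $s_j=s'(c_j)$ satisfying $s_1\le k-1<s_2$. With $\lambda=(s_2-k+1)/(s_2-s_1)$, the argument for (1) gives
$$|X_2|\le B,\qquad|X_1|\le B/\lambda.$$

Discard $X_2$. No leaf is now contested, and the set $U$ of contested nodes has size at most $s_2$. Put $q=|U|-(k-1)$ and assume $q>0$, since otherwise we are done. Let $V\subseteq U$ consist of the nodes that $c_1$ saves. Since $q\le s_2-k+1$,
$$|V|\ge|U|-s_1=q+(k-1-s_1)\ge q/\lambda.$$

For $v\in V$, let $A_v$ be the set of samples that reach $v$ and disagree with the label $c_1$ assigns below it. Then $A_v\subseteq X_1$ and $|A_v|\le B$, and discarding $A_v$ makes $v$ uncontested.

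Apply Lemma 2 separately to each class in $X_1$, with the nodes whose sets $A_v$ belong to that class. We obtain groups of total size at most $2B/\lambda$. Assign each $v\in V$ to one group containing $A_v$. Overall, the ratio of assigned nodes to total size is at least $q/(2B)$.

Sort the groups by decreasing ratio, and discard the shortest prefix with at least $q$ assigned nodes. Without its last group, this prefix has fewer than $q$ nodes and ratio at least $q/(2B)$, so its size is at most $2B$. At most $k-1$ nodes remain contested, and we have discarded at most $B+2B+KB$ samples. Lemma 1 gives the pruning. □

## 5 Limits of Robust Pruning

We now show that these results cannot be extended much further. We first add a third feature and then consider the general problem.

### 5.1 Three Features

In three dimensions, disjoint cells can connect arbitrary pairs of samples. We use this to encode dense subgraph problems, as was done for a different geometric problem in [17]. We need the following theorem of Manurangsi [20]. There is a constant $c_0$ such that, under ETH, no polynomial-time algorithm distinguishes these two cases for an $N$-vertex graph and an integer $q$:

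- the graph contains a clique of size $q$;
- every $q$ vertices span at most $\eta\binom q2$ edges, where $\eta=N^{-1/(\log\log N)^{c_0}}$.

**Theorem 5.** *With three features, computing $\mathrm{OPT}_k$ is NP-hard, even when $\mathcal T$ has a labeling without errors. There is a constant $c$ such that, under ETH, $\mathrm{OPT}_k$ cannot be approximated within a factor $L^{1/(\log\log L)^c}$ in polynomial time.*

*Proof.* Take a bipartite graph with vertices $a_1,\dots,a_N,b_1,\dots,b_N$ and edge set $E$, and an integer $1\le M\le|E|$. We construct an instance in which $\mathrm{OPT}_k$ is the least number of vertices that span at least $M$ edges.

Let $\epsilon=N$; the instance can be scaled into $[0,1]^3$ afterwards. Each vertex becomes a class-1 sample, and we add $2N$ copies of a class-0 sample $o$. Their perturbation cubes are
$$\begin{aligned}
S(a_i)&=[i-2N,\,i]\times[0,\,2N]\times[-3N-i,\,-N-i],\\
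S(b_j)&=[0,\,2N]\times[j-2N,\,j]\times[N+j,\,3N+j],\\
S(o)&=[0,\,2N]\times[0,\,2N]\times[-N,\,N].
\end{aligned}$$

The tree first splits features 1 and 2 at $1,\dots,N-1$, creating $N^2$ columns indexed by $(i,j)$. In column $(i,j)$, two splits on feature 3 cut off two leaves and retain the range $(-N-i-\frac12,\,N+j+\frac12]$. We call the remaining cell a *needle*.

For $a_{i'}$ to reach this needle, feature 1 requires $i'\ge i$ and feature 3 requires $i'\le i$. The same reasoning applies to $b_{j'}$. The needle is therefore reached by exactly $a_i$, $b_j$ and the copies of $o$.

Put $W=5N^2$. If $a_ib_j\in E$, the needle continues with a chain of $W$ splits on feature 3. Their thresholds increase within $(-N-i-\frac12,\,-N-i)$, and each cuts off a leaf from below. Every chain node is still reached by exactly $a_i$, $b_j$ and $o$. Finally, every needle is split at $-N-\frac12$ and $N+\frac12$. This separates $o$ from all class-1 samples, so no leaf is contested.

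There are $N^2-1+4N^2=W-1$ decision nodes outside the chains. Set $k=W(|E|-M+1)$. Discarding vertices that span $M$ edges makes $M$ chains uncontested, so Lemma 1 gives a pruning with at most $k$ leaves.

Conversely, take a pruning with at most $k$ leaves and fewer than $2N$ errors. It classifies $o$ correctly, so it keeps the whole chain of every edge with a correctly classified endpoint. It can keep at most $|E|-M$ whole chains, so its errors span at least $M$ edges. This proves the claimed value of $\mathrm{OPT}_k$.

For $M=q^2$, we have $\mathrm{OPT}_k\le2q$ exactly when the graph contains $K_{q,q}$. Deciding this is NP-complete [11].

For the second statement, take the bipartite double cover of Manurangsi's graph and $M=q(q-1)$. A $q$-clique gives $\mathrm{OPT}_k\le2q$. In the other case, any vertex set spanning $M$ edges projects to $z\ge q$ original vertices spanning at least $\binom q2$ edges. Averaging over their $q$-subsets gives $\binom q2\le\eta\binom z2$, so $\mathrm{OPT}_k\ge(q-1)/\sqrt\eta$. The gap is at least $1/(4\sqrt\eta)$ and $N\le L\le10N^4$, so $c=c_0+1$ suffices. □

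### 5.2 Encoding Set Systems

With more features, pruning can express any set system. Let $A_1,\dots,A_h\subseteq\{1,\dots,N\}$, and let $u(X)$ be the number of these sets that are not contained in $X$.

**Lemma 3.** *For every integer $W\ge1$ there is an instance with one class-1 sample per element, $N$ identical class-0 samples and $L=Wh+h+2$, such that:*

1. *for every set $X$ of elements, some pruning has at most $|X|$ errors and at most $Wu(X)+h+2$ leaves;*
2. *every pruning with fewer than $N$ errors errs only on a set $X$ of elements, and has more than $Wu(X)$ leaves.*

*Proof.* Use $h+1$ features and $\epsilon=1/4$. For element $i$, feature $j\le h$ equals $1/2$ if $i\in A_j$ and 0 otherwise, and the last feature equals 1. The class-0 sample is $(1/2,\dots,1/2,0)$.

The tree has a *spine* of $h+1$ nodes along its leftmost path, where node $j$ tests whether feature $j$ is at most $1/2$. For $j\le h$, the right subtree of node $j$ is a chain of $W$ splits on the last feature, each with a leaf as its left child. The first $W-1$ thresholds increase within $(0,1/4)$, and the final one is $1/2$.

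Every leaf lies on one side of $1/2$ in the last feature, so no leaf is contested. Each node of chain $j$ is reached by the class-0 sample and by exactly the elements of $A_j$. Both statements now follow from Lemma 1. □

Together with Theorem 3, the first part of the next result determines the approximability of robust pruning in terms of Minimum Union, up to a logarithmic factor. The second part shows that the linear penalty is the largest tractable power of the size.

**Theorem 6.**

*(a) A polynomial-time $\rho(L)$-approximation for pruning to $k$ leaves gives a $\rho(2h+2)$-approximation for Minimum Union with $h$ sets.*

*(b) For every fixed rational $p>1$, minimizing $\mathrm{err}(P)+\alpha\cdot\mathrm{size}(P)^p$ is NP-hard when $\alpha$ is part of the input.*

*Proof.* (a) Apply Lemma 3 with $W=1$, and add $N$ copies of the class-1 sample $(0,\dots,0,1)$. A pruning with fewer than $N$ errors must now keep the whole spine. By Lemma 1, the smallest pruning for a discarded set $X$ of elements has exactly $h+2+u(X)$ leaves. For $k=2h+2-q$, it meets the limit exactly when $X$ contains at least $q$ sets. If the algorithm returns $N$ or more errors, any $q$ sets do at least as well.

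(b) Take a graph with $N$ vertices and $M$ edges, and a clique size $1\le q<N$. The elements are the vertices. The sets are the edges together with $D$ copies of every singleton, for a polynomial $D=D(N)$ chosen below. Put $W=h+2$. If $X$ has $j$ vertices and spans $f$ edges, then $u(X)=D(N-j)+M-f$. Define
$$\beta=\frac1{p(N-q)^{p-1}},\qquad\psi(j)=j+\beta(N-j)^p,\qquad\alpha=\frac{\beta}{(WD)^p}.$$

The function $\psi$ is convex, with $\psi'(q)=0$ and $\psi''\ge N^{-O(1)}$ on $[q-\frac12,q+\frac12]$. Hence there is a $\Delta\ge N^{-O(1)}$ such that $\psi(j)\ge\psi(q)+\Delta$ for every other integer $j\in[0,N]$.

By Lemma 3, a pruning with $j<N$ errors has objective at least $\psi(j)$. One with at least $N$ errors has objective at least $N=\psi(N)$. On the other hand, discarding any $q$ vertices gives objective at most
$$q+\beta\big(N-q+(M+1)/D\big)^p.$$
This is below $\psi(q)+\Delta/2$ for a sufficiently large polynomial $D$. Rounding $\alpha$ to a rational with $O(\log N)$ bits preserves the gap.

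An optimal pruning therefore errs on a set $X$ of exactly $q$ vertices. If another $q$-set $X'$ spanned more edges, it would give a pruning with at most $q$ errors and at most $W(u(X')+1)\le Wu(X)$ leaves. That pruning would be strictly better. So $X$ is a clique whenever a $q$-clique exists. □

### 5.3 Optimality of the Trade-Off

Finally, we show that no efficient algorithm improves the constants of Theorem 2. We use SSEH [22] only through the following result of Manurangsi [21]. Under SSEH, for every $\delta>0$ it is NP-hard to distinguish these two cases for a bipartite graph with $r$ vertices per side:

- it contains a complete bipartite subgraph with at least $(\frac12-\delta)r$ vertices per side;
- it contains none with at least $\delta r$ vertices per side.

**Theorem 7.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$, and let $a,b\ge1$ satisfy $1/a+1/b>1$. No polynomial-time algorithm always finds a pruning with at most $ak$ leaves and at most $b\cdot\mathrm{OPT}_k$ errors.*

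*Proof.* Choose an integer $t$ and a multiple $\theta$ of $2^{-t}$ with $1-1/b<\theta<1/a$. Then choose $\delta>0$ so small that
$$a(\theta+t\delta+\delta)\le1-t\delta,\qquad b(1-\theta+t\delta)\le1-t\delta.\tag{2}$$

Take a bipartite graph as above, with sides $I$ and $J$. Our elements are the tuples $i\in I^t$. For each $j\in J^t$, let $A_j$ contain those $i$ for which $i_\ell$ and $j_\ell$ are non-adjacent in every coordinate $\ell$. Thus $h=N=r^t$. Apply Lemma 3 with $W=\lceil3/\delta\rceil$, and set
$$k=\lfloor WN(\theta+t\delta+\delta)\rfloor.$$
Call a pruning *good* if it has at most $(1-t\delta)WN$ leaves and at most $(1-t\delta)N$ errors.

In the first case, let $I_0\subseteq I$ and $J_0\subseteq J$ be completely joined. For large $r$ we may take both densities within $\delta$ of $1/2$. Define
$$\sigma(j)=\sum_{\ell=1}^t2^{-\ell}\,\mathbf 1[j_\ell\in J_0],\qquad\tau(i)=\sum_{\ell=1}^t2^{-\ell}\,\mathbf 1[i_\ell\notin I_0].$$
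If $i\in A_j$ and $j_\ell\in J_0$, then $i_\ell\notin I_0$. Hence $i\in A_j$ implies $\tau(i)\ge\sigma(j)$. The set $X=\{i:\tau(i)\ge\theta\}$ therefore contains every $A_j$ with $\sigma(j)\ge\theta$.

For uniformly random tuples, both $\sigma$ and $\tau$ are within total variation distance $t\delta$ of a uniform $t$-bit fraction. It follows that
$$|X|\le(1-\theta+t\delta)N,\qquad u(X)\le(\theta+t\delta)N.$$
Since $h+2\le\delta WN$, Lemma 3 gives $\mathrm{OPT}_k\le(1-\theta+t\delta)N$. By (2), the supposed algorithm returns a good pruning.

In the second case, we claim that any $F\subseteq I^t$ and $G\subseteq J^t$ of density at least $t\delta$ contain a pair with $i\in A_j$. For $t=1$ this is the assumption. For $t>1$, consider the first coordinates whose fiber in $F$ has density at least $(t-1)\delta$. They form at least a $\delta$ fraction of $I$, and the same holds for $G$ and $J$. Choose a non-adjacent pair of such first coordinates and apply induction to their fibers. This proves the claim.

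Suppose now that a good pruning exists, with error set $X$. At least $t\delta N$ elements lie outside $X$, and by Lemma 3 at least $t\delta N$ sets lie inside $X$. This contradicts the claim. Checking whether the output is good therefore distinguishes the two cases. □

The instance has $2N$ samples. Taking $a=b=1$, $\theta$ close to 1 and $\delta$ small shows that, under the same assumptions, we cannot even tell whether the best pruning with at most $k$ leaves has adversarial accuracy above 99% or below 51%.

## 6 Conclusions

We studied pruning and robust relabeling as a single problem. When leaves are penalized, two virtual samples per decision node reduce it to relabeling, and the whole pruning path can be computed in polynomial time. When their number is limited, the adversary makes a classically easy problem hard, and under ETH constant-factor approximation ends between two and three features. Under SSEH, the pruning path already gives the best trade-off between size and error that an efficient algorithm can guarantee.

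We leave open whether pruning to a fixed size can be solved exactly with two features. It also remains to evaluate Algorithm 1 on real datasets, where it can be used in place of robust relabeling at the cost of one extra parameter.
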